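# The Infinite Resolution Limit of Convolutional Neural Networks with Noise Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks with a fixed input of independent pixel noise, as in the deep image prior, are analyzed as the pixel size $h$ tends to zero. For single-channel networks of any depth $L\ge2$ with $L^2$ regularized kernels, without padding or resampling, the almost sure $\Gamma$-limit is identified. The critical noise amplitude is of order $h^{-1}|\log h|^{-1/2}$. Below it, the noise has no effect. Above it, ReLU networks generate every image at vanishing cost. At the critical amplitude, the limit is deterministic and independent of the noise distribution. It is a network with additional periodic space variables whose input is *trainable*, subject to one unit of energy per added dimension. The main tool is a central limit theorem for filtered noise that holds for all filters simultaneously.

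## 1. Introduction

This paper deals with convolutional neural networks (CNNs) whose input is noise. The best known example is the deep image prior (DIP) [13], where the input is drawn once, independently at every pixel, and the weights are fitted to one corrupted image. Habring and Holler [7] proved that CNNs trained with an $L^2$ penalty on the kernels converge, as the pixel size $h$ tends to zero, to a function space CNN whose outputs are continuous. They illustrate this with the DIP. However, their convergence theorem requires the inputs to converge strongly in some $L^p$, and independent pixel noise does not. We therefore ask: *what does a network with noise input converge to?*

Let the input be an image $m$ plus centered i.i.d. noise of standard deviation $\tau_h$, and suppose that
$$2\tau_h h\sqrt{\log(1/h)}\to\kappa .$$
Theorems 3.9 and 3.10 give the following answer.

- If $\kappa=0$, the noise disappears and one obtains the model of [7] with input $m$. For uniform noise of fixed amplitude, the usual DIP input, every limit image is constant.
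- If $0<\kappa<\infty$, the fixed noise turns into an optimization variable. The limit is a CNN on $\mathbb R^2\times K$, with $K$ a compact abelian group, whose input ranges over an explicit convex set. Its outputs are continuous.
- If $\kappa=\infty$, which includes white noise ($\tau_h=1/h$), ReLU networks are not regularized at all. They reproduce arbitrary data, including discontinuous data, while the norm of the weights tends to zero.

The mechanism is that of an AM radio. Among the roughly $h^{-2}$ frequency bands of the noise, some happen to carry any prescribed pattern of limited energy. The first kernel tunes in to such bands and the activation demodulates them. The main difficulty is to show that nothing else can happen. The kernel is chosen after the noise has been seen, and it may use unboundedly many frequencies, which the activation then mixes.

The DIP has been analyzed for infinitely many channels [5] and through the spectrum of its Jacobian [8], and resolution limits of U-nets are discussed in [2]. To the best of our knowledge, no continuum limit has been identified for trained networks with pixel noise as input. The closest mathematical result is due to Sen and Virág [12]. They determine the asymptotic norm of a random Toeplitz matrix by showing that the best window of Fourier coefficients can imitate any profile in an $\ell^2$ ball. This is the linear, single-band precursor of our result, and our thresholding of the spectrum follows theirs.

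We also use two-scale convergence [1, 9], the Riesz product proof of the central limit theorem [11], entropy bounds over dyadic scales in the spirit of Bourgain [4], Maurey's sampling method [10], and Frieze's combination of second moments with concentration [6].

**Outline of the paper.** Section 2 introduces the limit model. In Section 3 we characterize the two-scale limits of the noise, reduce the first kernel to boundedly many frequencies, and deduce convergence. Routine facts on two-scale convergence are collected in Appendix A.

## 2. Two-Scale Convolutional Neural Networks in Function Space

Throughout, $L\ge2$ and $\sigma:\mathbb R\to\mathbb R$ is Lipschitz. The sets $\Omega,\Sigma_0,\dots,\Sigma_{L-1}$ are open rectangles with dyadic corners, and $0\in\Sigma_l$. We put $\Omega_L=\Omega$ and $\Omega_l=\Omega_{l+1}-\Sigma_l$, so that no padding is needed. All these rectangles are compactly contained in the interior of $\square=[-\frac12,\frac12)^2$. Inputs, kernels and images are real and are extended by zero. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi\mathrm it}$. By a ReLU we mean $\sigma(y)=\max(y,sy)$ with $0\le s<1$.

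For $r\ge0$ and $q\ge1$, let $K=K_{r,q}=\mathbb T^r\times(\mathbb Z/q\mathbb Z)^2$, with its Haar probability measure. Its characters are
$$\chi=(n,a)\in\widehat K=\mathbb Z^r\times(\mathbb Z/q\mathbb Z)^2,\qquad \chi(\theta',\theta'')=e(n\cdot\theta'+a\cdot\theta''/q).$$
We expand $V\in L^2(\mathbb R^2\times K)$ as $\sum_\chi V_\chi(x)\chi(\theta)$, so that $V_0$ is the average over $K$. For $Y\subset\widehat K$, let $V_Y=\sum_{\chi\in Y}V_\chi\chi$, and let $\operatorname{rank}Y$ be the dimension of the span of $\{n:(n,a)\in Y\}$.

**Definition 2.1** (Two-scale CNN). Let $U\in L^2(\square\times K)$, $W^l\in L^2(\Sigma_l\times K)$ and $b\in\mathbb R^L$. With convolution on $\mathbb R^2\times K$, set $V^0=U$ and
$$
\begin{aligned}
V^{l+1}&=\sigma(V^l*W^l+b^l)&&\text{on }\Omega_{l+1}\times K,\quad l=0,\dots,L-2,\\
\mathcal N_K(U,W,b)&=V^{L-1}_0*W_0^{L-1}+b^{L-1}&&\text{on }\Omega .
\end{aligned}
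$$
Thus the output is the last layer averaged over $K$. For fixed $\lambda,\nu>0$, the penalty is
$$\mathcal P(W,b)=\lambda\Big(\sum_l\|W^l\|_2^2\Big)^{1/2}+\nu|b|.$$

For trivial $K$, this is the function space CNN of [7] without padding.

**Definition 2.2** (Limit regularizer). A real $Z\in L^2(\square\times K)$ is *admissible* if
$$\|Z_Y\|_2^2\le\operatorname{rank}Y\qquad\text{for all }Y\subset\widehat K.\tag{2.1}$$
Given $m\in L^2(\Omega_0)$ and $\kappa\in[0,\infty)$, define for $f\in L^2(\Omega)$
$$\mathcal R_\kappa(f)=\lim_{\varepsilon\downarrow0}\ \inf\big\{\mathcal P(W,b):\ \|\mathcal N_K(m+\kappa Z,W,b)-f\|_2\le\varepsilon\big\}.$$
The infimum runs over all $K=K_{r,q}$, all admissible $Z$, and all $W,b$. We set $\mathcal R_\infty=0$.

Each circle in $K$ will record the phase of a freely chosen carrier frequency, and this choice pays for one unit of energy. The finite factor records periodic pixel patterns, such as a checkerboard, and pays for nothing.

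**Example 2.3** (Demodulation). Let $\sigma$ be a ReLU, $K=\mathbb T$ and $b=0$. Take
$$Z=\sqrt2\,z(x)\cos2\pi\theta,\qquad W^0=\sqrt2\,w(x)\cos2\pi\theta,\qquad \|z\|_2\le1.$$
Then $Z$ is admissible, $Z*W^0=(z*w)\cos2\pi\theta$, and
$$\sigma(Z*W^0)_0=\frac{1-s}{\pi}\,|z*w|.$$
If $W^1$ does not depend on $\theta$, the second layer sees only this average.

It follows that the outputs $\mathcal N_{\mathbb T}(Z,W,0)$ are dense in $L^2(\Omega)$. Indeed, given $f\in C_c^\infty(\Omega)$, choose a smooth $z\ge0$ on $\square$ with $\|z\|_2\le1$ and $\partial_1z=cf$ for some $c>0$. Let $w,W^1,\dots,W^{L-2}$ equal a nonnegative mollifier $\phi$, and let $W^{L-1}=\frac{\pi}{c(1-s)}\partial_1\phi$. The output is $f*\phi*\dots*\phi$.

**Proposition 2.4** (Regularity). *Let $\kappa<\infty$. If $\mathcal R_\kappa(f)<\infty$, then $f\in C(\overline\Omega)$. If $\kappa=0$ or $\sigma$ is affine, the infimum may be restricted to trivial $K$, where $Z=0$. If in addition $m$ is constant, then $\mathcal R_\kappa$ is finite only on constant images.*

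*Proof.* By (2.1), $\|Z_\chi\|_1\le\|Z_\chi\|_2\le1$, and hence $\|Z*W^0\|_2\le\|W^0\|_2$. A bound on the penalty therefore bounds all layers in $L^2$, uniformly in $K$. So $f$ is a limit of functions $v_j*w_j+b_j$ with $v_j,w_j$ bounded in $L^2$ and $b_j$ bounded. Passing to weak limits gives $f=v*w+b$ with $v,w\in L^2$, which is continuous.

If $\kappa=0$, no layer depends on $\theta$. If $\sigma$ is affine, averaging commutes with every layer, and $Z_0=0$ by (2.1). In both cases only $m$ and the averages $W_0^l$ affect the output. Finally, valid convolutions map constants to constants. ∎

## 3. Application to Networks with Noise Input on Pixel Grids

### 3.1. Discrete Networks with Noise Input

Let $h$ run through the negative powers of two, and put $N=h^{-2}$ and $G_h=h\mathbb Z^2\cap\square$. Functions on $h\mathbb Z^2$ are identified with functions that are constant on each pixel. With $e_k(x)=e(k\cdot x)$, we write
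$$\langle v,w\rangle=h^2\sum_xv(x)\overline{w(x)},\qquad v*w(x)=h^2\sum_yv(x-y)w(y),\qquad \hat v(k)=\langle v,e_k\rangle .$$
The discrete network $\mathcal N_h(u,w,b)$ is given by Definition 2.1 with trivial $K$, this convolution, and kernels $w^l$ on $\Sigma_l\cap h\mathbb Z^2$.

**Assumption 3.1.** The input is $u^h=m^h+\tau_h\xi^h$, where $\tau_h\ge0$ and the grid functions $m^h$ on $\Omega_0$ are deterministic, with $m^h\to m$ in $L^2$. The variables $\xi^h(x)$, $x\in G_h$, are i.i.d. with mean $0$ and variance $1$. Their law does not depend on $h$ and is a Lipschitz image of the standard normal law.

This covers Gaussian and uniform noise. Nothing is assumed about the dependence between different resolutions. Write
$$u^h=m^h+\kappa_h\zeta^h,\qquad \zeta^h=\frac{\xi^h}{h\sqrt{2\log N}},\qquad\kappa_h=2\tau_hh\sqrt{\log(1/h)}.$$
The network induces the random regularizer
$$\mathcal R_h(f)=\inf\{\mathcal P(w,b):\mathcal N_h(u^h,w,b)=f\},\qquad f\in L^2(\Omega).$$

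We use two properties of the noise. First, if $F$ is $1$-Lipschitz with respect to $\|\cdot\|_2$, Gaussian concentration [3, Theorem 5.6] gives
$$\mathbb P\big(|F(\zeta^h)-\mathbb EF(\zeta^h)|\ge t\big)\le2N^{-c_0t^2},\tag{3.1}$$
with $c_0>0$ depending only on the noise law. Second, $\log\mathbb Ee^{t\xi}=t^2/2+O(|t|^3)$ near $t=0$. Hence, uniformly over real $v$ on $G_h$ with $\|v\|_\infty$ bounded,
$$\mathbb E\,N^{2\langle\zeta^h,v\rangle}=(1+o(1))\,N^{\|v\|_2^2}.\tag{3.2}$$
Probabilities of order $N^{-c}$ are summable in $h$, and we apply the Borel–Cantelli lemma without further mention. The threshold in "for small $h$" may depend on the noise sample.

### 3.2. Two-Scale Limits of the Noise

For *carriers* $\alpha=(\alpha^1,\dots,\alpha^r)\in(\mathbb T^2)^r$, define the homomorphism
$$\iota_\alpha:h\mathbb Z^2\to K,\qquad\iota_\alpha(hj)=(\alpha^1\cdot j,\dots,\alpha^r\cdot j,\ j\bmod q).$$
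Then $\chi(\iota_\alpha(hj))=e(\omega_\alpha(\chi)\cdot j)$, where $\omega_\alpha(n,a)=\sum_sn_s\alpha^s+a/q\in\mathbb T^2$.

A *test function* $\Phi$ has finitely many nonzero components $\Phi_\chi$, all in $C_c^\infty(\mathbb R^2)$. We put $[\Phi]_\alpha(x)=\Phi(x,\iota_\alpha x)$. With $|\omega|$ the distance to $0$ in $\mathbb T^2$, summation by parts gives
$$\Big|h^2\sum_j\phi(hj)e(\omega\cdot j)\Big|\le C_\phi\,h/|\omega|,\qquad\phi\in C_c^\infty(\mathbb R^2).\tag{3.3}$$

**Definition 3.2** (Two-scale convergence). Carriers $(\alpha_h)$ are *separated* if $|\omega_{\alpha_h}(\chi)|/h\to\infty$ for all $\chi\ne0$. For such carriers and $V\in L^2(\mathbb R^2\times K)$, we write $v^h\overset2\rightharpoonup V$ if $\langle v^h,[\Phi]_{\alpha_h}\rangle\to\langle V,\Phi\rangle$ for all test functions. We write $v^h\overset2\to V$ if also $\|v^h\|_2\to\|V\|_2$.

The next two lemmas show that the two-scale limits of $\zeta^h$ are exactly the admissible functions.

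**Lemma 3.3.** *Almost surely, $\sup_{k\in\mathbb R^2}|\hat\zeta^h(k)|\le3$ for small $h$. Moreover, almost surely, for every $K$ and all separated carriers along any subsequence, there is a further subsequence on which $\zeta^h\overset2\rightharpoonup Z$ with $Z$ admissible.*

*Proof.* For $v=\pm\operatorname{Re}e_k$ and $v=\pm\operatorname{Im}e_k$, (3.2) gives $\mathbb P(\langle\zeta^h,v\rangle>2)\le2N^{-3}$. Take a union bound over the $N^2$ points $k\in h\mathbb Z^2$ in one period of $\hat\zeta^h$. Between these points, use $|\nabla\hat\zeta^h|\le2\pi\|\zeta^h\|_2$ and $h\|\zeta^h\|_2\to0$, which follows from (3.1). This proves the first claim.

By Fourier inversion, for small $h$, all test functions and all $\alpha$,
$$|\langle\zeta^h,[\Phi]_\alpha\rangle|\le3\sum_\chi\|\widehat{\Phi_\chi}\|_{L^1(\mathbb R^2)}.\tag{3.4}$$
For real $\Phi$, put $\Psi_h(\alpha)=2\langle\zeta^h,[\Phi]_\alpha\rangle-\|[\Phi]_\alpha\|_2^2$. Each $\alpha$-derivative of $[\Phi]_\alpha$ has the form $h^{-1}[\Phi']_\alpha$ for a test function $\Phi'$. By (3.4), $\Psi_h$ is therefore $C_\Phi/h$-Lipschitz.

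By (3.2), $\mathbb P(\Psi_h(\alpha)>r+\varepsilon)\le2N^{-r-\varepsilon}$. A net of mesh $h/\log N$ in $(\mathbb T^2)^r$ has $N^{r+o(1)}$ points. Thus, almost surely,
$$\limsup_{h\to0}\ \sup_\alpha\Psi_h(\alpha)\le r.\tag{3.5}$$
By separability and (3.4), this holds simultaneously for all $r$, $q$ and $\Phi$.

Given separated carriers, (3.4) and a diagonal argument yield a subsequence on which $\langle\zeta^h,[\Phi]_{\alpha_h}\rangle$ converges for every $\Phi$. By (3.5), the limit functional is bounded on $L^2$. So it is represented by a real $Z\in L^2(\square\times K)$.

Let $Y$ have rank $d$, where we may assume $Y=-Y$. A basis of the lattice generated by its $n$-components defines a homomorphism $K_{r,q}\to K_{d,q}$ through which all $\chi\in Y$ factor. For real test functions with $\Phi=\Phi_Y$, (3.5) on $K_{d,q}$ therefore gives $2\langle Z,\Phi\rangle-\|\Phi\|_2^2\le d$. Letting $\Phi\to Z_Y$ proves (2.1). ∎

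**Lemma 3.4.** *Almost surely, for every $K$ and every admissible $Z$, there are separated carriers with $\zeta^h\overset2\rightharpoonup Z$.*

*Proof.* Dropping pairs of characters, cutting off and mollifying do not increase any $\|Z_\chi\|_2$. So admissible test functions supported in the interior of $\square$ are dense in the admissible set.

Fix such a $Z$, a finite family $\mathcal F$ of real test functions, and a finite set $X=-X\ni0$ containing all their characters. Enlarge $\mathcal F$ to contain $Z_Y$ for all $Y=-Y\subset X$.

Choose a prime $\ell$ between $(h\log N)^{-1}$ and twice this number. Call $\alpha\in(\ell^{-1}\mathbb Z^2/\mathbb Z^2)^r$ *good* if $\omega_\alpha$ is injective on $X$. There are $(1-o(1))\ell^{2r}=N^{r-o(1)}$ good $\alpha$. All their frequencies lie in $(\ell q)^{-1}\mathbb Z^2$, so any two are either equal or at least $h\log N/(2q)$ apart. By (3.3), terms with different frequencies are uniformly asymptotically orthogonal. Put
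$$\Delta_\alpha=\max_{\Phi\in\mathcal F}\big|\langle\zeta^h,[\Phi]_\alpha\rangle-\langle Z,\Phi\rangle\big|,\qquad\Delta=\min_{\alpha\text{ good}}\Delta_\alpha .$$
It suffices to show that $\Delta\to0$ almost surely. The lemma then follows from (3.4) and a diagonal argument over countably many $Z$, $\mathcal F$ and $X$.

Fix $\eta>0$ and let $E_\alpha=\{\Delta_\alpha\le\eta\}$. Tilt the law of $\zeta^h$ by the weight $N^{2\langle\zeta^h,[Z]_\alpha\rangle}$. By (3.2), the tilted expectation of
$$N^{2t(\langle\zeta^h,[\Phi]_\alpha\rangle-\langle Z,\Phi\rangle)}$$
is at most $N^{t^2\|\Phi\|_2^2+o(1)}$. Markov's inequality with small $t$ of either sign shows that $E_\alpha$ has tilted probability $1-o(1)$. Undoing the tilt gives
$$\mathbb P(E_\alpha)\ge N^{-\|Z\|_2^2-2\eta-o(1)}.$$

For good $\alpha,\alpha'$, let $Y=\{\chi\in X:\omega_{\alpha'}(\chi)\in\omega_\alpha(X)\}$ and $v=[Z]_\alpha+[Z_{X\setminus Y}]_{\alpha'}$. Then $\|v\|_2^2=2\|Z\|_2^2-\|Z_Y\|_2^2+o(1)$. On $E_\alpha\cap E_{\alpha'}$ we have $\langle\zeta^h,v\rangle\ge\|v\|_2^2-2\eta-o(1)$. By (3.2),
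$$\mathbb P(E_\alpha\cap E_{\alpha'})\le N^{-2\|Z\|_2^2+\|Z_Y\|_2^2+4\eta+o(1)}.$$
Given $\alpha$ and $Y$, there are $O(N^{r-\operatorname{rank}Y})$ possible $\alpha'$, since fixed independent integer vectors remain independent modulo a large prime. Admissibility and the Cauchy–Schwarz inequality now give
$$\mathbb P(\Delta\le\eta)\ge\frac{\big(\sum_\alpha\mathbb P(E_\alpha)\big)^2}{\sum_{\alpha,\alpha'}\mathbb P(E_\alpha\cap E_{\alpha'})}\ge N^{-8\eta-o(1)}.$$

The variable $\Delta$ is a $C$-Lipschitz function of $\zeta^h$, with $C$ independent of $h$ and $\eta$. Comparing with (3.1) yields $\limsup\mathbb E\Delta\le\eta+C\sqrt{8\eta/c_0}$. Hence $\mathbb E\Delta\to0$, and (3.1) gives $\Delta\to0$ almost surely. ∎

### 3.3. Sparsification Results

In this subsection $\kappa_h$ is bounded. We regard $G_h$ as the group $h\mathbb Z^2/\mathbb Z^2$, with dual $\widehat G_h=\mathbb Z^2/h^{-1}\mathbb Z^2$, and use periodic convolution. On the domains $\Omega_l$, this does not change any layer of the network.

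The *spectrum* of $v$ is the support of $\hat v$ in $\widehat G_h$, and $P_S$ is the projection onto functions with spectrum in $S$. Put $\|v\|_A=\sum_k|\hat v(k)|$ and $\|v\|_{PM}=\max_k|\hat v(k)|$. Then
$$\|v*w\|_2\le\|v\|_{PM}\|w\|_2,\qquad\|vw\|_{PM}\le\|v\|_A\|w\|_{PM},\qquad\|v\|_{PM}\le\|v\|_1,$$
and $\|\cdot\|_A$ is an algebra norm dominating $\|\cdot\|_\infty$. By Lemma 3.3, there is a deterministic $C_0\ge1$ with $\|u^h\|_{PM}\le C_0$ for small $h$.

**Lemma 3.5** (The large spectrum). *For $\eta>0$, let $\Lambda=\{k\in\widehat G_h:|\hat u^h(k)|>\eta\}$. There is $M=M(\eta)\in\mathbb N$ such that, almost surely, for every $B\ge1$ and small $h$:*

1. *If $|S|=M$, there are at most $M$ elements $k$ with $k+S\subset\Lambda$.*
2. *Every ball of radius $B$ contains fewer than $M$ points of $\Lambda$.*
3. *Let $H=e_k\prod_c(1+\mathrm iF_c)$, where the $F_c$ are real, satisfy $\sum_c\|F_c\|_\infty^2\le B$, and have in total at most $s\in\mathbb N$ nonzero Fourier coefficients. Then $\|P_{\Lambda\setminus E}H\|_2\le N^{-1/M}$ for some set $E$ with $|E|\le Ms$.*

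It is essential that $M$ does not depend on $B$.

*Proof.* By Parseval's identity for $m^h$, the set $\Lambda$ is contained in the union of a set of bounded cardinality and $\Lambda'=\{|\hat\zeta^h|>\eta'\}$, for some $\eta'>0$. Adding boundedly many points preserves the assertions after increasing $M$, so we consider $\Lambda'$.

The variable $\|P_S\zeta^h\|_2$ has mean at most $(|S|/(2\log N))^{1/2}$, and it exceeds $\eta'|S|^{1/2}$ if $\emptyset\ne S\subset\Lambda'$. By (3.1), there is $\gamma\in(0,1]$ such that, for small $h$ and all $S$,
$$\mathbb P(S\subset\Lambda')\le N^{-\gamma|S|}.\tag{3.6}$$

Let $M_0=\lceil3/\gamma\rceil$. If $|S|=M_0$ and $k+S\subset\Lambda'$ for $M_0^3$ values of $k$, a greedy choice gives $M_0$ disjoint translates. The probability that this happens for some $S$ is at most $N^{2M_0-\gamma M_0^2}\le N^{-1}$. The probability that some ball of radius $B$ contains $M_0$ points of $\Lambda'$ is at most $C_BN^{1-\gamma M_0}$. This proves 1 and 2.

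For 3, we may assume $s\le N$. Round the Fourier coefficients of the $F_c$ to $N^{-3}(\mathbb Z+\mathrm i\mathbb Z)$, keeping the $F_c$ real. This changes $H$ uniformly by at most $C_BN^{-2}$ and leaves at most $N^{10s}$ possible functions $H'$.

For each $H'$, order $\widehat G_h$ by decreasing $|\widehat{H'}|$ and cut it into consecutive blocks of length
$$\ell=\lfloor tN^{\gamma/2}/3\rfloor,\qquad\text{where }t=\lceil26s/\gamma\rceil.$$
By (3.6), a given block contains $t$ points of $\Lambda'$ with probability at most $\binom\ell tN^{-\gamma t}\le N^{-13s}$. Sum over the blocks, over $H'$ and over $s$. Outside an event of probability $2N^{-2}$, every block contains fewer than $t$ points of $\Lambda'$.

Let $E$ be the part of $\Lambda'$ in the first block. Comparing each later block with its predecessor gives
$$\|P_{\Lambda'\setminus E}H'\|_2^2\le\frac t\ell\|H'\|_2^2\le C_BN^{-\gamma/2}.$$
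This proves 3 for any $M\ge27/\gamma$. ∎

The next lemma is the core of the argument. A Riesz product can be estimated from a small random sample of its factors. By Lemma 3.5(3), the sampled product correlates with only a small fraction of the frequencies in use.

**Lemma 3.6** (Riesz products). *Let $\Lambda,M$ be as in Lemma 3.5, and let $B\ge1$ and $\varepsilon>0$. There are $J\in\mathbb N$ and $\delta>0$ such that the following holds for small $h$. Let $F_c$ be real functions with spectra in pairwise disjoint sets $S_c\subset\Lambda$, where $|S_c|\le2M$. Suppose that the indices are divided into levels $I_j$, $J\le j\le\log_2N$, such that:*

1. *$|I_j|\le2^j$, and $\|F_c\|_\infty\le2^{-j/2}\beta_j$ for $c\in I_j$, where $\sum_j\beta_j^2\le B$.*
2. *For each $j$ and $d$, there are at most $\delta2^j$ representations $d=k-k'$ with $k\in S_c$ and $k'\in S_{c'}$, where $c\in I_j$ and $c'\ne c$ has level in $(j-J,j]$.*

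*Then $\|\prod_c(1+\mathrm iF_c)-1\|_{PM}\le\varepsilon$.*

*Proof.* Constants $C$ depend only on $B$ and $M$, while $C_J$ may also depend on $J$. Put
$$\bar\beta_j=2^{-j/4}+\sum_{i\le j}2^{(i-j)/4}\beta_i,\qquad\text{so that}\quad\sum_j\bar\beta_j^2\le C.$$
Fix a frequency $k_0$, a level $j$ and $t\in[0,1]$. Let $F'_c=F_c$ below level $j$ and $F'_c=tF_c$ on level $j$. Set
$$H=e_{-k_0}\prod_{c\text{ of level}\,\le j}(1+\mathrm iF_c').$$
Superscripts indicate omitted factors. All such products are bounded by $e^{B/2}$. Write $P_c=P_{S_c}$, and $X_c=P_cH^c$ for $c\in I_j$.

The $t$-derivative of the mean of $H$ is $\mathrm i\sum_{c\in I_j}\langle X_c,F_c\rangle$. We will show that
$$2^{-j/2}\sum_{c\in I_j}\|X_c\|_2\le\big(C2^{-J/4}+C_J\sqrt\delta\big)\bar\beta_j+CjN^{-1/M}.\tag{3.7}$$
Multiply by $\beta_j$, integrate in $t$ and sum over $j$. This bounds the $k_0$-th Fourier coefficient of $\prod_c(1+\mathrm iF_c)-1$ by $C2^{-J/4}+C_J\sqrt\delta+o(1)$. Choosing first $J$ and then $\delta$ proves the lemma.

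*Step 1: Most indices.* Form a random set $T$ by keeping each index of level in $(j-J,j]$ independently with probability $2^{-J}$. Let
$$\tilde H=e_{-k_0}\prod_{c\text{ of level}\,\le j-J}(1+\mathrm iF_c')\ \prod_{c\in T}(1+\mathrm i2^JF_c').$$
Then $|\tilde H|\le C_J$ and $\mathbb E_T\tilde H^c=H^c$.

We use the Efron–Stein inequality [3, Theorem 3.1]. For a function of independent Bernoulli variables with parameter $2^{-J}$, it bounds the variance by $2^{-J}$ times the sum of the expected squared changes caused by flipping one variable. Applied coordinatewise, it gives
$$\mathbb E_T\|P_c\tilde H^c-X_c\|_2^2\le2^J\sum_{c'}\mathbb E_T\|P_c(F_{c'}\tilde H^{c,c'})\|_2^2\le2^{J+2}\sum_{c'}\mathbb E_T\|P_c(F_{c'}\tilde H)\|_2^2 .$$
Here $c'\neq c$ runs over the levels in $(j-J,j]$. The second inequality holds because $\tilde H^{c,c'}$ has the law of $\tilde H$ conditioned on $c,c'\notin T$, an event of probability at least $1/4$.

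By Cauchy–Schwarz,
$$\|P_c(F_{c'}\tilde H)\|_2^2\le C_J2^{-j}\bar\beta_j^2\sum_{k\in S_c,\,k'\in S_{c'}}|\widehat{\tilde H}(k-k')|^2 .$$
Sum over $c$ and $c'$, and use hypothesis 2 and Parseval's identity. By Markov's inequality, some realization of $T$ satisfies
$$\sum_{c\in I_j}\|P_c\tilde H^c-X_c\|_2^2\le C_J\delta\bar\beta_j^2,\qquad|T|\le6\cdot2^{j-J}.$$

This $\tilde H$ has at most $8\cdot2^{j-J}$ factors. Apply Lemma 3.5(3) with $4^JB$ in place of $B$. We obtain a set $E\subset I_j$, containing $T\cap I_j$, with
$$|E|\le C2^{j-J},\qquad\sum_{c\in I_j\setminus E}\|P_c\tilde H\|_2^2\le N^{-2/M}.$$
For $c\in I_j\setminus E$ we have $\tilde H^c=\tilde H$. By Cauchy–Schwarz, these indices contribute at most $C_J\sqrt\delta\,\bar\beta_j+N^{-1/M}$ to (3.7).

*Step 2: The indices in $E$.* Let $H_i$ be the part of $H$ formed by $e_{-k_0}$ and the factors of level at most $i$. With $\Delta_i=H_i-H_{i-1}$, we have $H=e_{-k_0}+\sum_{i\le j}\Delta_i$. Since $|\log(1+\mathrm iy)-\mathrm iy|\le y^2/2$ for real $y$, and the $F_c$ are orthogonal,
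$$\|\Delta_i\|_2\le C\Big(\Big\|\sum_{c\in I_i}F_c\Big\|_2+\beta_i^2\Big)\le C\beta_i.$$
Apply Lemma 3.5(3) to $H_i$ and $H_{i-1}$. Up to an error $2N^{-1/M}$, the function $P_\Lambda\Delta_i$ has at most $C2^i$ frequencies. Therefore
$$
\begin{aligned}
2^{-j/2}\sum_{c\in E}\|P_c\Delta_i\|_2&\le C2^{-j/2}\min(2^{j-J},2^i)^{1/2}\beta_i+2N^{-1/M}\\
&\le C2^{-J/4}2^{(i-j)/4}\beta_i+2N^{-1/M}.
\end{aligned}
$$
The term $e_{-k_0}$ contributes at most $2^{-j/2}\le2^{-J/4}2^{-j/4}$. Replacing $H$ by $H^c$ contributes at most $C2^{-J}\beta_j$, because $\|H-H^c\|_2\le C2^{-j/2}\beta_j$. Adding these bounds proves (3.7). ∎

Deleting frequencies from a kernel destroys its support constraint. The following change of variables avoids this problem.

Keep $\eta,\Lambda,M$ as above. Choose real trigonometric polynomials, independent of $h$, with
$$\psi_-\le1_{\Sigma_0}<\psi\le2\quad\text{on }\square,\qquad\int_\square(\psi-\psi_-)\le\eta^2/M.$$
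Let $D\subset\mathbb Z^2$ be a ball around $0$ containing their spectra. Join $k,k'\in\Lambda$ if $k-k'\in D$. An *atom* is the union of a connected component and its negative. By Lemma 3.5(2), atoms have fewer than $2M$ elements for small $h$.

On the space $\mathcal V$ of real functions with spectrum in $\Lambda$, put
$$\|p\|_\psi^2=\langle\psi p,p\rangle,\qquad\mathcal Tp=u^h*P_\Lambda(\psi p).$$
Functions with spectra in different atoms are orthogonal for $\|\cdot\|_\psi$. The operator $\mathcal T$ preserves the property of having spectrum in a given atom, and $\|\mathcal Tp\|_2\le2C_0\|p\|_\psi$.

**Lemma 3.7.** *Let $h$ be small. For every kernel $w$ on $\Sigma_0$, there is $p\in\mathcal V$ with*
$$\|p\|_\psi\le\|w\|_2,\qquad\|u^h*w-\mathcal Tp\|_2\le\eta\|w\|_2.$$
*Conversely, for every $p\in\mathcal V$, the kernel $w=1_{\Sigma_0}p$ satisfies*
$$\|w\|_2\le\|p\|_\psi,\qquad\|u^h*w-\mathcal Tp\|_2\le2C_0\eta\|p\|_\psi.$$

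*Proof.* Let $p$ be the $\|\cdot\|_\psi$-orthogonal projection of $w/\psi$ onto $\mathcal V$. Then $P_\Lambda(\psi p)=P_\Lambda w$. The first claim follows, since $\psi\ge1$ on $\Sigma_0$ and $|\hat u^h|\le\eta$ outside $\Lambda$.

For the converse, the Fourier coefficients of $\psi-\psi_-\ge0$ are bounded by $\eta^2/M$ and supported in $D$. The Schur test and Lemma 3.5(2) give $\langle(\psi-\psi_-)g,g\rangle\le\eta^2\|g\|_2^2$ for $g\in\mathcal V$. By Cauchy–Schwarz,
$$|\langle(\psi-1_{\Sigma_0})p,g\rangle|\le\eta\|p\|_\psi\|g\|_2.$$
Thus $\|P_\Lambda(\psi p-w)\|_2\le\eta\|p\|_\psi$, and the second claim follows. ∎

**Theorem 3.8** (Boundedly many frequencies suffice). *Almost surely, for all $C_1\ge1$ and $\varepsilon>0$, there is $B$ such that the following holds for small $h$. For every kernel $w$ on $\Sigma_0$ and every $b\in\mathbb R$ with $\|w\|_2,|b|\le C_1$, there is a real $\tilde p$ with at most $B$ frequencies and $\|\tilde p\|_2\le B$, such that $\tilde w=1_{\Sigma_0}\tilde p$ satisfies*
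$$\|\tilde w\|_2^2\le\|w\|_2^2+\varepsilon,\qquad\|\sigma(u^h*w+b)-\sigma(u^h*\tilde w+b)\|_{PM}\le\varepsilon .$$

*Proof. Step 1: Reduction to exponentials.* Compose $\sigma$ with a periodic $1$-Lipschitz function that equals the identity on a long interval around $0$, and apply the Weierstrass theorem. This gives a finite sum $\sum_{t\in\Theta}c_te^{\mathrm ity}$ that differs from $\sigma(y)$ by at most an arbitrarily small multiple of $1+y^2$.

The arguments of $\sigma$ are bounded in $L^2$, and $\|\cdot\|_{PM}\le\|\cdot\|_1$. By Lemma 3.7, it therefore suffices to prove the following for a finite set $\Theta$ and a small rational $\eta>0$. For every $p\in\mathcal V$ with $\|p\|_\psi\le C_1$, there is $\tilde p\in\mathcal V$ with boundedly many frequencies such that
$$\|\tilde p\|_\psi^2\le\|p\|_\psi^2+\eta,\qquad\|e^{\mathrm it\mathcal Tp}-e^{\mathrm it\mathcal T\tilde p}\|_{PM}\le C\eta\quad(t\in\Theta).\tag{3.8}$$
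Here $C$ depends only on $C_0,C_1,\Theta$. Constants $C_M$ may also depend on $M$. The bound on $\|\tilde p\|_2$ follows from $\min\psi>0$.

The *mass* of a union $S$ of atoms is $\|P_Sp\|_\psi^2$. Order the atoms by decreasing mass, and assign level $j$ to positions $2^j,\dots,2^{j+1}-1$. By Cauchy condensation, atoms of level $j$ have mass at most $2^{-j}\mu_j$, where $\sum_j\mu_j\le2C_1^2$.

A *cluster* $S_c$ is a union of at most $M$ atoms with $|S_c|\le2M$. Its level $j$ is the lowest level of its atoms. With $p_c=P_{S_c}p$, $\pi_c=\|p_c\|_\psi^2$ and $F_c=\mathcal Tp_c$, we have
$$\pi_c\le M2^{-j}\mu_j,\qquad\|F_c\|_A^2\le C_M\pi_c.\tag{3.9}$$

*Step 2: A central limit theorem.* We claim that for every $j'$ there is $j''>j'$, independent of $p$ and $h$, with the following property for small $h$. After discarding atoms of total mass at most $\eta^2$, the atoms of level at least $j''$ can be partitioned into clusters such that
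$$\big\|e^{\mathrm it(g+\sum_cF_c)}-e^{\mathrm itg-t^2Q/2}\big\|_{PM}\le2\eta\qquad(t\in\Theta).\tag{3.10}$$
Here $Q=\sum_cF_c^2$ and $g=\mathcal Tp'$, where $p'$ is the part of $p$ of level below $j'$. In words, the sum of the clusters acts like a Gaussian variable of variance $Q(x)$.

For any such partition, $\|g\|_A\le C_M2^{j'/2}$ and $\|Q\|_A\le C_M$. So $\|e^{\mathrm itg-t^2Q/2}\|_A\le A_{j'}$, for a constant independent of $p$, $h$ and the partition. Take $J$ and $\delta$ from Lemma 3.6, with tolerance $\eta/A_{j'}$ and with $B$ a sufficiently large constant $C_M$.

Let $n=\lceil2C_1^2/\eta^2\rceil$. Cut the levels into intervals of length $J$ and discard every $n$-th interval. For some choice of the offset, the discarded mass is at most $\eta^2/2$. The remaining levels $j\ge j''$ form *runs* of fewer than $nJ$ consecutive levels, separated by gaps of $J$ levels.

Consider a run with lowest level $i$. Its set $S$ of frequencies satisfies $|S|\le2M2^{i+nJ}$. Call $d$ *popular* if $|S\cap(S-d)|>\delta2^i$.

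If $j''$ is large, there are fewer than $n_0=\lceil4M^22^{nJ}/\delta\rceil$ popular differences. Otherwise, take $n_0$ of them and count the pairs $(k,d)$ with $k,k+d\in S$. There are more than $n_0\delta2^i$ pairs. The $k$ that occur in fewer than $M$ pairs account for at most $M|S|\le n_0\delta2^i/2$ of them. By Lemma 3.5(1), there are at most $M\binom{n_0}M$ other $k$. Hence $\delta2^i/2\le M\binom{n_0}M$, which is false for large $j''$.

Now join $k,k'\in S$ if $k-k'$ is popular or lies in $D$. Suppose that the component of $k$ has at least $M$ elements. Then $k+S'\subset\Lambda$ for an $M$-element set $S'$ consisting of sums of at most $M$ such differences. By Lemma 3.5(1), the number of these $k$ is bounded by a constant $C'$ depending only on $M$, $n_0$ and $|D|$. They form a union of atoms, which we discard. Summed over all runs, its mass is at most $4C'C_1^22^{-j''}\le\eta^2/2$ for large $j''$.

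Each remaining component, together with its negative, is a cluster. Clusters whose levels differ by less than $J$ lie in the same run, and differences between distinct clusters of a run are not popular. By this and (3.9), Lemma 3.6 applies to $(tF_c)$ once $j''\ge J$. It gives
$$\Big\|\prod_c(1+\mathrm itF_c)-1\Big\|_{PM}\le\eta/A_{j'}.$$
Finally, $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$ and (3.9) give, uniformly on $G_h$,
$$e^{\mathrm it(g+\sum_cF_c)}=e^{\mathrm itg-t^2Q/2}\prod_c(1+\mathrm itF_c)+O(C_M2^{-j''/2}).$$
This proves (3.10) for large $j''$.

*Step 3: Choice of the levels.* Let $\rho\in(0,1)$. It will be fixed in Step 4 in terms of $\eta,M,C_0,C_1,\Theta$ only. Choose $j_0$ with $2MC_1^22^{-j_0}\le\rho$, and let $j_{s+1}$ be the number $j''$ associated with $j'=j_s$.

One of the first $\lceil C_1^2/\eta^2\rceil$ ranges of levels $[j_s,j_{s+1})$ has mass at most $\eta^2$. Discard it, and apply Step 2 with $j'=j_s$. Then $p'$ has boundedly many frequencies, every $\pi_c$ is at most $\rho$, and
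$$\Big\|\mathcal Tp-g-\sum_cF_c\Big\|_2\le C\eta.\tag{3.11}$$

*Step 4: Sampling the clusters.* Omit the clusters of mass zero. Independently for each remaining $c$, let $s_c=\pm\sqrt{\rho/\pi_c}$ with probability $\pi_c/(2\rho)$ for each sign, and $s_c=0$ otherwise. Put
$$\tilde p=p'+\sum_cs_cp_c.$$
If $n_1$ of the $s_c$ are nonzero, then $\|\tilde p\|_\psi^2=\|p'\|_\psi^2+\rho n_1$. The variable $\rho n_1$ has mean $\sum_c\pi_c$ and variance at most $C_1^2\rho$.

We have $\mathbb Es_c^2=1$ and $\mathbb Es_c^4=\rho/\pi_c$. So for real $y_c$ with $y_c^2\le C_M\pi_c$, Taylor expansion gives
$$\mathbb Ee^{\mathrm i\sum_cs_cy_c}=e^{-\sum_cy_c^2/2}+O(C_M\rho).\tag{3.12}$$
Let $H=e^{\mathrm it\mathcal T\tilde p}-e^{\mathrm itg-t^2Q/2}$. The sum $\sum_k|\hat H(k)|^4$ equals the average of
$$H(x_1)H(x_2)\overline{H(x_3)H(x_4)}\qquad\text{over }x_1+x_2=x_3+x_4.$$
Expand the product into sixteen terms and apply (3.12) to each. Apart from its sign and a common unimodular factor, each term has expectation
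$$\prod_{a=1}^4e^{-t^2Q(x_a)/2}+O\Big(C_M\rho+C\sum_{a\ne a'}|\Gamma(x_a,x_{a'})|\Big),\qquad\Gamma(x,y)=\sum_cF_c(x)F_c(y).$$
The main terms cancel. The points $x_a$ are pairwise independent and uniform, and orthogonality gives $\|\Gamma\|_2^2=\sum_c\|F_c\|_2^4\le C_M\rho$. Hence
$$\mathbb E\|H\|_{PM}^4\le C_M\sqrt\rho.$$

For sufficiently small $\rho$, some realization therefore satisfies $\|H\|_{PM}\le\eta$ for all $t\in\Theta$, as well as $\rho n_1\le\sum_c\pi_c+\eta$. The latter bounds both the norm and the number of frequencies of $\tilde p$. Together with (3.10) and (3.11), this proves (3.8). ∎

### 3.4. Convergence and Network Training

We can now identify the limit of the regularizers.

**Theorem 3.9** ($\Gamma$-convergence). *Let Assumption 3.1 hold, and let $\kappa_h\to\kappa\in[0,\infty]$. If $\kappa=\infty$, assume that $\sigma$ is a ReLU. Then, almost surely, for all $f\in L^2(\Omega)$:*

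1. *If $f^h\rightharpoonup f$ weakly in $L^2(\Omega)$, then $\mathcal R_\kappa(f)\le\liminf\mathcal R_h(f^h)$.*
2. *There are $f^h\to f$ strongly in $L^2(\Omega)$ with $\limsup\mathcal R_h(f^h)\le\mathcal R_\kappa(f)$.*

*Proof.* **Case 1: $\kappa<\infty$.** For the first assertion, we may assume that the lower limit is finite. Pass to a subsequence on which $f^h=\mathcal N_h(u^h,w^h,b^h)$, $b^h\to b$, and $\mathcal P(w^h,b^h)$ tends to this lower limit.

Fix $\varepsilon>0$, and replace the first kernel by $\tilde w^h$ from Theorem 3.8. The first hidden layer changes by at most $\varepsilon$ in $\|\cdot\|_{PM}$. Since $L\ge2$, a convolution follows. So all later layers, including the output, change by at most $C\varepsilon$ in $L^2$.

By Lemma A.2, along a further subsequence there are $K$ and separated carriers with $\tilde w^h\overset2\to W^0$. By Lemmas 3.3 and A.1, we may also assume that
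$$u^h\overset2\rightharpoonup m+\kappa Z,\qquad w^{h,l}\overset2\rightharpoonup W^l\quad(l\ge1),$$
with $Z$ admissible.

Now apply Lemma A.1(2) and (3) layer by layer. In the first convolution, the strongly convergent factor is the kernel. In all later ones, it is the preceding layer. The modified outputs thus converge weakly to $\mathcal N_K(m+\kappa Z,W,b)$. By lower semicontinuity,
$$\|\mathcal N_K(m+\kappa Z,W,b)-f\|_2\le C\varepsilon,\qquad\mathcal P(W,b)\le\liminf\mathcal R_h(f^h)+\lambda\sqrt\varepsilon.$$
Letting $\varepsilon\to0$ proves the first assertion.

For the second, fix $K$, an admissible $Z$, and weights $W,b$. Replacing $W^{L-1}$ by its average preserves the output and does not increase the penalty. Take carriers from Lemma 3.4 and kernels $w^{h,l}\overset2\to W^l$. By Lemma A.1,
$$\mathcal N_h(u^h,w^h,b)\to\mathcal N_K(m+\kappa Z,W,b)\ \text{ in }L^2,\qquad\mathcal P(w^h,b)\to\mathcal P(W,b).$$
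A diagonal argument completes this case.

**Case 2: $\kappa=\infty$.** Only the second assertion needs proof. The inputs $u^h/\kappa_h$ fall under Case 1 with $m=0$ and $\kappa=1$. For $f$ in the dense set of Example 2.3, the construction above gives bounded kernels with $\mathcal N_h(u^h/\kappa_h,w^h,0)\to f$. By positive homogeneity,
$$\mathcal N_h(u^h/\kappa_h,w^h,0)=\mathcal N_h(u^h,\kappa_h^{-1/L}w^h,0),$$
and the penalty of the weights on the right tends to zero. A diagonal argument covers all $f$. ∎

Let $\mathcal L:L^2(\Omega)\to[0,\infty)$ be convex and continuous. An example is $\mathcal L(f)=\frac12\|Af-y\|^2$ with a bounded linear forward operator $A$. Let $(w^h,b^h)$ solve the finite dimensional, coercive problem
$$\min_{w,b}\ \mathcal L(\mathcal N_h(u^h,w,b))+\mathcal P(w,b),\tag{$P_h$}$$
and let $f^h$ be the corresponding output.

**Theorem 3.10** (Training). *Under the assumptions of Theorem 3.9, the following holds almost surely.*

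- *If $\kappa<\infty$, the minimal values converge to $\min(\mathcal L+\mathcal R_\kappa)$. Every subsequence of $(f^h)$ has a further subsequence converging, uniformly on the grid points of $\Omega$, to a continuous minimizer of $\mathcal L+\mathcal R_\kappa$.*
- *If $\kappa=\infty$, then $\mathcal L(f^h)\to\inf\mathcal L$ and $\mathcal P(w^h,b^h)\to0$. In particular, $f^h\to y$ in $L^2$ when $\mathcal L(f)=\frac12\|f-y\|_2^2$.*

*Proof.* The second statement follows directly from Theorem 3.9(2).

Let $\kappa<\infty$. Comparison with zero weights bounds the penalties, and $\|u^h\|_{PM}\le C_0$ then bounds all layers in $L^2$. The loss is weakly lower semicontinuous and strongly continuous. So Theorem 3.9 shows that the minimal values converge, and that every weak accumulation point $f$ of $(f^h)$ minimizes $\mathcal L+\mathcal R_\kappa$.

Along a subsequence, the last hidden layers $v^h$ and the last kernels converge weakly to some $v$ and $w$, and $b^h\to b$. Then $f=v*w+b^{L-1}$.

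Take kernels $\bar w^h\to w$ strongly. Approximating $w$ by smooth functions shows that $v^h*\bar w^h\to v*w$ uniformly on the grid. Using $\bar w^h$ as the last kernel therefore gives a loss tending to $\mathcal L(f)\le\liminf\mathcal L(f^h)$. Minimality forces $\limsup\|w^{h,L-1}\|_2\le\|w\|_2$. So the last kernels themselves converge strongly, and $f^h\to f$ uniformly. ∎

**Remark 3.11** (Scaling of the regularization). The proofs never alter the biases, so both theorems also hold with $b$ fixed to zero. Consider such a ReLU network with centered noise of fixed amplitude as input. Replacing $\lambda$ by $\lambda_h$ is equivalent to multiplying the input by $(\lambda/\lambda_h)^L$. The critical regularization parameter is therefore
$$\lambda_h\asymp\big(h\sqrt{\log(1/h)}\big)^{1/L}.$$
Asymptotically larger parameters give the zero image, and asymptotically smaller ones give no regularization.

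## 4. Conclusion

Pixel noise does not behave like a fixed function in the infinite resolution limit. Depending on its amplitude, it disappears, becomes a trainable input with the energy constraint (2.1), or, for ReLU networks, cancels the regularization. The continuity of outputs found in [7] extends to the first two regimes. In the third it fails, even though the $L^2$ norms of all kernels tend to zero.

**Limitations.** As in [7], the kernels have a fixed physical size, and we study global minimizers rather than early-stopped gradient descent. Multiple channels, padding, resampling and batch normalization, all of which occur in the original DIP, are not treated and may change the limit. The critical amplitude differs from white noise only by a factor $\sqrt{\log(1/h)}$, so the two may be hard to distinguish at practical resolutions. We give no convergence rates and have run no experiments. Finally, we do not know whether a bounded number $r$ of additional dimensions suffices in Definition 2.2.

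## Appendix A. Auxiliary Results on Two-Scale Convergence

**Lemma A.1.** *Fix separated carriers, and consider grid functions supported in a common bounded set.*

1. *Every $L^2$ bounded sequence has a subsequence with $v^h\overset2\rightharpoonup V$, and then $\|V\|_2\le\liminf\|v^h\|_2$. Every $W\in L^2(\Sigma_l\times K)$ is a strong two-scale limit of kernels on $\Sigma_l$. Strong $L^2$ convergence implies strong two-scale convergence. If $v^h\overset2\to V$, then $v^h\rightharpoonup V_0$ in $L^2$, and this convergence is strong when $V=V_0$.*
2. *If $v^h\overset2\to V$ are real and $b^h\to b$, then $1_{\Omega_l}\sigma(v^h+b^h)\overset2\to1_{\Omega_l}\sigma(V+b)$. The same holds with the identity in place of $\sigma$.*
3. *If $v^h\overset2\rightharpoonup V$ with $\sup_h\sup_{k\in\mathbb R^2}|\hat v^h(k)|<\infty$, and $w^h\overset2\to W$, then $v^h*w^h\overset2\to V*W$.*

*Proof.* We omit the subscript $\alpha_h$. By (3.3) and uniform approximation, the measures $h^2\sum_x\delta_{(x,\iota x)}$ converge vaguely to the product measure on $\mathbb R^2\times K$. So $[\Phi]\overset2\to\Phi$ for test functions, and also for continuous functions multiplied by the indicator of a rectangle. Moreover, $v^h\overset2\to V$ is equivalent to $\|v^h-[\Phi]\|_2\to\|V-\Phi\|_2$ for all test functions.

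Part 1 follows by density, diagonal arguments and the Riesz representation theorem. In part 2, Lipschitz continuity reduces the claim to $v^h=[\Phi]$, where $\sigma([\Phi]+b)=[\sigma(\Phi+b)]$.

In part 3, convolution with $v^h$ is uniformly bounded on $L^2$, and convolution with $V\in L^1$ is bounded. By density and linearity, we may take $w^h=[\phi\chi]$ with $\phi\in C_c^\infty$. Then
$$v^h*w^h(x)=\chi(\iota x)\,g^h(x),\qquad g^h(x)=h^2\sum_yv^h(y)\overline{\chi(\iota y)}\phi(x-y).$$
The functions $g^h$ converge pointwise on $\mathbb R^2$ to $V_\chi*\phi$. Their gradients are uniformly bounded, by Fourier inversion of $\phi$ and the bound on $\hat v^h$. So the convergence is uniform, and the strong two-scale limit is $(V_\chi*\phi)\chi=V*(\phi\chi)$. ∎

**Lemma A.2.** *Let $w^h=1_{\Sigma_0}\sum_{s=1}^Bc_s^he_{k_s^h}$, with $B$ fixed and bounded coefficients. Along a subsequence, there are $K=K_{r,q}$ and separated carriers for which $w^h$ converges strongly two-scale.*

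*Proof.* For $n\in\mathbb Z^B$, put $\vartheta_h(n)=h\sum_sn_sk_s^h\in\mathbb T^2$. Pass to a subsequence on which, for each $n$, the ratio $|\vartheta_h(n)|/h$ is either bounded or tends to infinity.

The $n$ of the first kind form a subgroup. By the Smith normal form, there are a basis $n^1,\dots,n^B$ of $\mathbb Z^B$, a number $r$, and integers $q_s\ge1$ such that this subgroup is generated by $q_sn^s$, $s>r$. Set
$$q=\prod_{s>r}q_s,\qquad\alpha_h^s=\vartheta_h(n^s)\quad(s\le r).$$
If $\chi$ has a nonzero $\mathbb Z^r$-component, then $q\,\omega_{\alpha_h}(\chi)=\vartheta_h(n)$ for some $n$ outside the subgroup. For any other $\chi\ne0$, the frequency $\omega_{\alpha_h}(\chi)$ is a nonzero constant. So the carriers are separated.

For $s>r$, the point $\vartheta_h(n^s)$ lies within $O(h)$ of $q^{-1}\mathbb Z^2$. Expand the standard basis of $\mathbb Z^B$ in the $n^s$ and pass to a further subsequence. We obtain $\chi_s\in\widehat K$, $\beta_s\in\mathbb R^2$ and $c_s\in\mathbb C$ with
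$$hk_s^h=\omega_{\alpha_h}(\chi_s)+h\beta_s+o(h)\ \text{ in }\mathbb T^2,\qquad c_s^h\to c_s.$$
Hence $w^h\overset2\to1_{\Sigma_0}\sum_sc_se_{\beta_s}\chi_s$. ∎
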